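\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Corrected Control Limit Theorem for Cognitive Cloud Data Centers, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ni, Zhang and Li considered a cloud data center in which online tasks preempt batch tasks, at a cost $r$ per interruption. Their main theorem states that a control limit policy for admitting batch tasks maximizes the total discounted reward whenever the holding cost is convex and increasing in the number of batch tasks. That statement is false, and a counterexample with one virtual machine is given here. For their decision process, in which any batch task may be rejected, we prove an exact replacement. With such a holding cost, a control limit policy is optimal for every discount rate and every reward if and only if $r$ satisfies an explicit bound. The bound holds for $r=0$ and in their experiments. The optimality proof rests on two interpolation identities. It needs no case analysis and no growth condition on the cost. Under the same hypotheses, a lower and an upper bound for the control limits follow from one difference equation.
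\end{abstract}

\section{Introduction}
A cloud data center (DC) can run online tasks and batch tasks on one pool of virtual machines (VMs). Online tasks cannot wait, so they take VMs away from batch tasks when necessary. A provider who admits a batch task therefore earns a reward, but also takes on holding costs and the risk of costly interruptions. Ni, Zhang and Li \cite{NZL} modelled this choice as a Markov decision process. According to their main result \cite[Theorem 1]{NZL}, if the holding cost is convex and increasing in the number of batch tasks, then it is optimal to admit up to a limit that depends on the number of online tasks.

The usual route to such a result is to uniformize the process \cite{Lippman} and show by induction that the value function is concave \cite{Stidham}. The simplest version that we know, and the closest earlier work in method, is Koole's event-based dynamic programming \cite{Koole98,Koole06}, which treats each type of event separately. Threshold policies are also known for other preemptive systems, including a single-server queue with termination control \cite{Brouns} and a loss system with primary and secondary users \cite{Turhan}.

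Our aim is a simpler proof of the theorem of \cite{NZL}. It cannot be proved at its printed strength, because it is false when interruptions are expensive. We therefore correct the statement as well. The contributions are as follows.
\begin{enumerate}
\item For the decision process of \cite{NZL} with a convex nondecreasing holding cost, Theorem 1 shows that a control limit policy is optimal under the bound (\ref{H}) on the interruption cost. Both nontrivial events are handled by linear interpolation, with no cases for the optimal action or for the number of busy VMs.
\item Theorem 1 also shows that (\ref{H}) is necessary if the conclusion is to hold for all discount rates and rewards. For a fixed discount rate, Corollary 1 gives a weaker sufficient condition.
\item Under either condition, Theorem 2 bounds the control limits from both sides.
\item Theorem 3 refutes the printed theorem. It uses the holding cost from the experiments of \cite{NZL}, and an interruption cost smaller than the reward.
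\end{enumerate}
No result of \cite{NZL} is used in the proofs.

\section{Model Description and Analysis}
We first recall the system and then state the objective.

\subsection{The Cognitive DC Model}
\begin{enumerate}
\item The DC has $C=bN_1$ VMs, where $b$ and $N_1$ are positive integers. Online tasks ($T_1$) and batch tasks ($T_2$) arrive in independent Poisson streams with rates $\lambda_1,\lambda_2>0$.
\item A $T_1$ task holds $b$ VMs for an exponential time with rate $b\mu_1>0$. It is lost if $N_1$ such tasks are present. Otherwise it starts at once, interrupting $T_2$ tasks if it needs their VMs.
\item A $T_2$ task is admitted or rejected on arrival. It needs one VM for an exponential time with rate $\mu_2>0$. Admitted tasks without a VM, including interrupted ones, wait in an unlimited buffer.
\item Each admitted $T_2$ task earns $R$, and each interruption of a $T_2$ task costs $r\ge0$. With $i$ online and $n$ batch tasks present, holding cost accrues at rate $f(i,n)$.
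\end{enumerate}
Throughout, \emph{$f(i,n)$ is convex and nondecreasing in $n$ for every $i$}. Convexity, monotonicity and differences always refer to $n$. Thus $\Delta h(i,n)=h(i,n+1)-h(i,n)$ and $\Delta^2h=\Delta(\Delta h)$.

The action sets and the optimality equation (10) of \cite{NZL} allow a $T_2$ task to be rejected in every state, and we follow them. The verbal description in \cite{NZL} instead admits a task automatically when a VM is free. We call this the \emph{forced-admission variant}. It appears only in Theorem 3, which covers both readings, and in the Appendix.

\subsection{The Markov Decision Process}
The states are the pairs $(i,n)$ with $0\le i\le N_1$ and $n\ge0$. The online tasks leave $m_i=C-bi$ VMs, so $C_2(i,n)=\min(n,m_i)$ batch tasks are in service. A $T_1$ arrival interrupts
\[
C_v(i,n)=\min(n,m_i)-\min(n,m_{i+1})\quad(i<N_1),\qquad C_v(N_1,n)=0
\]
of them. Since these arrivals are Poisson, their expected cost can be included in the cost rate
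\begin{equation}\label{g}
g(i,n)=f(i,n)+\lambda_1 r\,C_v(i,n).
\end{equation}
For a discount rate $\alpha>0$, a policy $\pi$ that admits $T_2$ tasks at times $t_1,t_2,\dots$ earns
\begin{equation}\label{obj}
v^\pi(i,n)=E^\pi_{(i,n)}\Big[R\sum_k e^{-\alpha t_k}-\int_0^\infty e^{-\alpha t}g(i_t,n_t)\,dt\Big].
\end{equation}
Let $X=\sup_\pi v^\pi$. A policy is optimal if it attains $X$ from every initial state.

\section{Optimal State-related Control Limit Policy}
A \emph{control limit policy} admits a $T_2$ task in state $(i,n)$ exactly when $n\le N_2(i)$. The values $N_2(i)=-1$ and $N_2(i)=\infty$ mean never admitting and always admitting.

\subsection{Total Discounted Reward}
Let $q_{i,i+1}=\lambda_1$ for $i<N_1$ and $q_{i,i-1}=bi\mu_1$ for $i>0$. Set the other off-diagonal entries to zero, and choose $q_{ii}\ge0$ so that each row sums to $\lambda_1+C\mu_1$. Uniformization \cite[Section 11.5]{Puterman} at rate $c=\lambda_1+C\mu_1+\lambda_2+C\mu_2$ gives the optimality operator $L$, defined by
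\begin{align}
(\alpha+c)\,Lh(i,n)={}&-g(i,n)+\sum_j q_{ij}\,h(j,n)+\lambda_2\max\{h(i,n),\,R+h(i,n+1)\}\nonumber\\
&+\mu_2\big[C_2(i,n)\,h(i,n-1)+(C-C_2(i,n))\,h(i,n)\big].\label{L}
\end{align}
Here and below, terms with argument $n=-1$ have coefficient zero and are omitted.

Write $M(i,n)=X(i,n)-X(i,n+1)$ for the marginal cost of a batch task. We need two standard facts of dynamic programming:
\begin{itemize}
\item[(F1)] $X$ is finite, $X=LX$, and $L^k0\to X$ pointwise.
\item[(F2)] A stationary policy is optimal if and only if it admits wherever $M<R$ and rejects wherever $M>R$.
\end{itemize}
They hold for every real $R$ and every $g$ that is bounded below. Since $g$ may grow arbitrarily fast, their short verification is included in the Appendix.

\subsection{Optimal Result}
The following lemma handles the last two terms of (\ref{L}).

\medskip
{\bf Lemma 1:} Let $h$ be concave and nonincreasing on $\{0,1,\dots\}$. Let $R$ be real, let $0\le m\le C$, and put $p(n)=\min(n,m)/C$. Then
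\[
A(n)=\max\{h(n),\,R+h(n+1)\},\qquad S(n)=p(n)\,h(n-1)+(1-p(n))\,h(n)
\]
are concave and nonincreasing.

\emph{Proof:} Extend $h$ to $[0,\infty)$ by linear interpolation. It remains concave and nonincreasing. Since it is affine between consecutive integers,
\begin{equation}\label{key}
A(n)=\max_{0\le a\le1}\,[\,aR+h(n+a)\,],\qquad S(n)=h\big(n-p(n)\big).
\end{equation}
Read the right-hand sides as functions of a real variable $n\ge0$. The bracket is jointly concave in $(n,a)$ and nonincreasing in $n$, so its maximum over $a\in[0,1]$ is concave and nonincreasing. The map $n\mapsto n-p(n)$ is nonnegative, nondecreasing and convex, because $p$ is concave with $p(0)=0$ and slope at most $1$. A concave nonincreasing function of such a map is concave and nonincreasing. \hfill$\square$

\medskip
{\bf Remark 1:} The statement of Lemma 1 is known from event-based dynamic programming \cite{Koole98,Koole06}, and the concavity of $A$ is also \cite[Lemma 1]{NZL}. The customary proofs distinguish which action attains the maximum, and whether $n$ lies below or above $m$. The simplification here is that (\ref{key}) removes both distinctions. Interpolating convex functions of integers is itself an old device (see, e.g., \cite{Hajek}), and the two convexity rules are elementary \cite[Sections 3.2.4--3.2.5]{Boyd}.

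\medskip
{\bf Theorem 1:} Let $f$ be convex and nondecreasing in $n$, and consider the condition
\begin{equation}\label{H}
\lambda_1 r\le\Delta^2 f(i,m_i-1)\qquad\text{for } 0\le i<N_1 .
\end{equation}
\begin{enumerate}
\item If (\ref{H}) holds, then for every $\alpha>0$ and every $R$, the function $X$ is concave and nonincreasing in $n$, and the control limit policy with
\begin{equation}\label{N2}
N_2(i)=\sup\{n\ge0: M(i,n)\le R\}\qquad(\sup\emptyset=-1)
\end{equation}
is optimal.
\item If (\ref{H}) fails, then there are $\alpha>0$ and $R>0$ for which, with all other parameters unchanged, no control limit policy is optimal.
\end{enumerate}

\emph{Proof:} For $i<N_1$, the increment $\Delta C_v(i,n)$ is $1$ on $m_{i+1}\le n<m_i$ and $0$ elsewhere. Hence $g$ is nondecreasing, and $\Delta g(i,\cdot)$ can decrease only from $m_i-1$ to $m_i$, where it changes by $\Delta^2f(i,m_i-1)-\lambda_1r$. So (\ref{H}) says exactly that $g$ is convex.

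1) If $h$ is concave and nonincreasing in $n$, then so is each of the four terms in (\ref{L}): the first by (\ref{H}), the second because $q_{ij}\ge0$, and the last two by Lemma 1. Thus every $L^k0$ is concave and nonincreasing, and so is the limit $X$. Therefore $M(i,\cdot)$ is nondecreasing, and the policy (\ref{N2}) is optimal by (F2).

2) Choose $(i,n)$ and $\rho$ with $\Delta g(i,n)>\rho>\Delta g(i,n+1)\ge0$. Put $R=\rho/\alpha$ and let $\alpha\to\infty$. In every state $(j,k)$,
\[
-\frac{\max_l g(l,k)}{\alpha}\le X(j,k)\le\frac{\lambda_2R-\min g}{\alpha},
\]
where the lower bound comes from rejecting every task. So $X\to0$ pointwise, and $X=LX$ then gives $\alpha X\to-g$. Hence $\alpha M\to\Delta g$, and $M(i,n)>R>M(i,n+1)$ for large $\alpha$. By (F2), every optimal stationary policy rejects at $(i,n)$ and admits at $(i,n+1)$. \hfill$\square$

\medskip
{\bf Remark 2:} For $r=0$, condition (\ref{H}) is automatic. Moreover, part 1 uses only that $g$ is convex and nondecreasing. It therefore holds for every $r\ge0$ if each admitted $T_1$ task incurs the flat charge $br$. This is the charge that the induction in \cite{NZL} actually uses.

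\medskip
For a fixed discount rate, a change of accounting weakens (\ref{H}). In particular, every convex strictly increasing $f$, even a linear one, is covered when $r$ is small enough.

\medskip
{\bf Corollary 1:} Let $f$ be convex and nondecreasing in $n$. Fix $\alpha>0$ and put $\delta=\min_i\Delta f(i,0)/(\alpha+\mu_2)$. The conclusions of Theorem 1, part 1, hold for this $\alpha$ and every $R$ if
\begin{equation}\label{H2}
\lambda_1 r\le\Delta^2 f(i,m_i-1)+\mu_2\delta\qquad\text{for } 0\le i<N_1 .
\end{equation}

\emph{Proof:} A task present from time $s$ to time $s'$ satisfies $e^{-\alpha s}=\int_s^{s'}\alpha e^{-\alpha t}dt+e^{-\alpha s'}$. Sum this over the initial and the admitted $T_2$ tasks. Completions occur at rate $\mu_2C_2$, so under any policy started at $(i,n)$,
\[
n+E\sum_k e^{-\alpha t_k}=E\int_0^\infty e^{-\alpha t}\big[\alpha n_t+\mu_2C_2(i_t,n_t)\big]dt .
\]
Replacing $R$ by $R-\delta$ and $g$ by $\tilde g=g-\delta(\alpha n+\mu_2C_2)$ thus adds $\delta n$ to (\ref{obj}) for every policy. The function $\tilde g$ is nondecreasing by the choice of $\delta$. It is convex by (\ref{H2}), since the new term adds $\mu_2\delta$ to the second difference at $n=m_i-1$ and nothing elsewhere. By the proof of part 1, $X+\delta n$ is concave and nonincreasing. Hence so is $X$, and (F2) applies as before. \hfill$\square$

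\section{Bound Analysis for the Control Limits}
Put $u(i,n)=\max\{R-M(i,n),0\}$. Subtracting the equations $X=LX$ at $(i,n)$ and $(i,n+1)$ gives, for every $r\ge0$,
\begin{align}
\alpha M(i,n)={}&\Delta g(i,n)+\sum_jq_{ij}\big[M(j,n)-M(i,n)\big]+\lambda_2\big[u(i,n)-u(i,n+1)\big]\nonumber\\
&+\mu_2\big[C_2(i,n)M(i,n-1)-C_2(i,n+1)M(i,n)\big].\label{diff}
\end{align}
Both bounds come from evaluating this identity where $M(\cdot,n)$ is extreme.

\medskip
{\bf Theorem 2:} Let $f$ be convex and nondecreasing in $n$, and assume (\ref{H}) or (\ref{H2}). For each $n\ge0$, the limits (\ref{N2}) satisfy the following.
\begin{enumerate}
\item {\bf Lower bound.} If $\max_j\Delta g(j,n)\le\alpha R$, then $N_2(i)\ge n$ for all $i$.
\item {\bf Upper bound.} If $\min_j\Delta g(j,n)>(\alpha+\min(n+1,C)\mu_2)R$, then $N_2(i)<n$ for all $i$.
\end{enumerate}

\emph{Proof:} By Section III, $M$ is nonnegative and nondecreasing in $n$.

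1) Let $i$ maximize $M(\cdot,n)$, and suppose that $M(i,n)>R$. Then $u(i,n)=0$, and every bracket in (\ref{diff}) is nonpositive. Thus $\alpha R<\alpha M(i,n)\le\Delta g(i,n)$, a contradiction.

2) Let $i$ minimize $M(\cdot,n)$. The sum and the $\lambda_2$ term in (\ref{diff}) are nonnegative, so $(\alpha+\mu_2C_2(i,n+1))M(i,n)\ge\Delta g(i,n)$. Since $C_2(i,n+1)\le\min(n+1,C)$, we get $M(i,n)>R$. \hfill$\square$

\medskip
{\bf Remark 3:} Suppose also that $\Delta f(i,n)$ is nondecreasing in $i$, as in \cite[Theorem 2]{NZL}. Then $\min_j\Delta g(j,n)\ge\Delta f(0,n)$, so part 2 yields the upper bound stated there. Part 1 yields the lower bound stated there when $r=0$ or $n\ge C$, since then $\max_j\Delta g(j,n)=\Delta f(N_1,n)$.

\section{Numerical Analysis}
The experiments in \cite{NZL} take $f(i,n)=i^2+n^2$, $\lambda_1=1$ and $r=0.5$. Condition (\ref{H}) then reads $0.5\le2$, so Theorem 1 applies to all of them. With other rates and prices, the same holding cost gives a counterexample.

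\medskip
{\bf Theorem 3:} Let $C=b=1$, $f(i,n)=i^2+n^2$, and
\[
\lambda_1=9,\quad\mu_1=4,\quad\lambda_2=\tfrac1{10},\quad\mu_2=\alpha=1,\quad r=17,\quad R=20 .
\]
Every optimal stationary policy rejects at $(1,0)$ and admits at $(1,1)$, so no control limit policy is optimal. The same holds in the forced-admission variant.

\emph{Proof:} Write $M_{in}=M(i,n)$. The variant differs only at $(0,0)$, where the maximum in (\ref{L}) is replaced by $R+h(0,1)$. Identity (\ref{diff}) then holds with $u(0,0)=R-M_{00}$.

In both models $L$ preserves nonincreasing functions. This follows from the identities (\ref{key}), which hold for any $h$, and from $R+h(0,1)\ge\max\{h(0,1),R+h(0,2)\}$ for nonincreasing $h$. Hence $M\ge0$. With $K=\max\{R,M_{00}\}$, all values of $u$ therefore lie in $[R-K,R]$.

Here $\Delta g(0,0)=1+9\cdot17=154$, and $\Delta g(i,n)=2n+1$ in all other states. Four instances of (\ref{diff}) are
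\begin{align*}
11M_{00}&=154+9M_{10}+\varepsilon_{00}, & 5M_{10}&=1+4M_{00}+\varepsilon_{10},\\
11M_{01}&=3+9M_{11}+M_{00}+\varepsilon_{01}, & 5M_{11}&=3+4M_{01}+\varepsilon_{11},
\end{align*}
where the $\varepsilon_{in}$ are the $\lambda_2$ terms, so that $|\varepsilon_{in}|\le K/10$. Without these terms the system is solved by
\[
(M_{00},M_{10},M_{01},M_{11})=(41,\,33,\,13,\,11).
\]
In each equation, the coefficient on the left exceeds the sum of the coefficients of $M$ on the right by at least $1$. The equation for the unknown that deviates most from this solution thus shows that all four deviations are at most $K/10$. In particular $K\le41+K/10$, so $K<50$ and the deviations are less than $5$. Therefore
\[
M_{10}>28>R>16>M_{11}.
\]
The only VM is busy at $(1,0)$ and $(1,1)$, so both models offer both actions there. The claim follows from (F2). \hfill$\square$

\medskip
{\bf Remark 4:} The argument in \cite{NZL} derives its equations (13) and (18) for states in which all VMs are busy, and then applies them throughout the induction. Departures lead out of that set of states, and $C_v$ is not convex on the whole state space. The example also refutes the unrestricted lower bound of \cite[Theorem 2]{NZL}, which here would require admission for all $n\le9$.

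\section{Conclusion and Discussion}
The structure of the optimal policy is governed by the full cost rate $g=f+\lambda_1rC_v$, and convexity of $f$ alone is not enough. For convex nondecreasing $f$, condition (\ref{H}) makes $g$ convex, and the two identities (\ref{key}) then prove that a control limit policy is optimal. When (\ref{H}) fails, the conclusion fails for some discount rate and reward.

Two questions are not settled here. For one fixed pair $(\alpha,R)$, condition (\ref{H2}) is shown only to be sufficient. For the forced-admission variant, the policy (\ref{N2}) remains optimal under (\ref{H}) or (\ref{H2}) whenever it is feasible, that is, when $N_2(i)\ge m_i-1$ for all $i$. We make no positive claim for that variant otherwise.

\appendix[Verification of (F1) and (F2)]
The argument is the classical one of negative dynamic programming \cite{Strauch}, and it also applies to the forced-admission variant, with (F2) restricted to the states that offer a choice.

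In the uniformized problem, the action $a\in\{0,1\}$ says whether to admit if the next event is a $T_2$ arrival. The discount factor is $c/(\alpha+c)$, and the one-step reward $(a\lambda_2R-g)/(\alpha+c)$ is bounded above. Adding a constant to $g$ shifts the values of all policies and $\lim_k L^k0$ by the same amount. We may thus assume that all one-step rewards are nonpositive.

The optimal $k$-step rewards $L^k0$ then decrease to a limit $Y$ with $X\le Y\le0$. Rejecting whenever possible keeps the process in a finite set, so $X>-\infty$. Each $Lh(i,n)$ depends continuously on finitely many values of $h$, so $Y=LY$.

Let $L_d$ be the operator (\ref{L}) with the action prescribed by a stationary policy $d$. If $d$ attains the maxima in $LY$, then
\[
Y=L_d^kY\le L_d^k0\longrightarrow v^d\le X\le Y,
\]
where the limit holds by monotone convergence. Hence $X=Y=v^d$, which proves (F1) and the ``if'' part of (F2). Conversely, if $v^d=X$, then $L_dX=X=LX$. Since $\lambda_2>0$, the policy $d$ attains the maximum in every state. \hfill$\square$

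\end{document}
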